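# A Polynomial-Time Approximation Scheme for the Nearest Pareto Point of Well-Conditioned Quadratics and Application to Inexact Restoration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of finding the Pareto point nearest to a given decision. Consider $q$ unconstrained quadratic objectives whose Hessians have their eigenvalues in $[\mu,L]$, with $\mu>0$ and $\kappa=L/\mu$. We compute a Pareto point whose squared distance is within a factor $1+\varepsilon$ of the global minimum, in time $q^{O(\kappa/\varepsilon)}N^{O(1)}$, where $N$ is the input length. The exponent depends neither on the dimension nor on the size of the Pareto set. Under the Gap Exponential Time Hypothesis, the order $\kappa/\varepsilon$ is optimal for $\kappa\ge3$ and small $\varepsilon$. Inequality constraints change the picture. In the long-only mean-variance model, with no restriction on conditioning, the distance to the nearest efficient portfolio is NP-hard to approximate within any constant factor. Finally, for smooth strongly convex objectives with Lipschitz Hessians, we use the scheme as the optimization phase of an Inexact Restoration method. This method attains approximate stationarity with respect to the Pareto set itself, which is stronger in the limit than stationarity with respect to the weights.

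**Key words:** Multiobjective Optimization, Optimization over the Efficient Set, Weighted-Sum Scalarization, Approximation Schemes, Computational Complexity, Inexact Restoration.

**AMS Subject Classification:** 90C29, 90C26, 90C60.

## 1 Introduction

A multiobjective problem usually has a continuum of solutions, and one of them must be chosen. Choosing by means of an additional criterion is known as optimization over the efficient set [1, 2]. Bueno, Haeser and Martínez [3] considered the criterion of least change. Given objectives $f_1,\dots,f_q$, let $Z$ be the set of points that minimize $f_w=\sum_iw_if_i$ for some $w$ in the unit simplex $\Delta$. Given a current decision $x_c$, their problem is

$$\text{Minimize }\|x-x_c\|^2\quad\text{subject to}\quad x\in Z.\tag{1}$$

For strongly convex objectives, $f_w$ has a unique minimizer $x(w)$, and $Z$ is the Pareto set [4]. Problems of this form also arise in inverse optimization, where one seeks weights that explain an observed decision [5, 6], and in the learning of regularization parameters [7].

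The set $Z$ may be nonconvex even when the objectives are quadratic. Four approaches to (1) are available.

1. *Local methods.* The Inexact Restoration (IR) method of [3] alternates between minimizing $f_w$ and taking a tangent step in $(x,w)$. Roy, So and Ma [8] give a method with a complexity bound for stationarity in the weights. These guarantees do not compare the result with the global minimum.

2. *Convex surrogates.* The suboptimality loss $f_w(x_c)-\min f_w$ is convex in $w$; see [6]. Without constraints, and with Hessians between $\mu I$ and $LI$, it lies between $\mu/2$ and $L/2$ times $\|x(w)-x_c\|^2$. Minimizing it therefore solves (1) within the factor $\kappa=L/\mu$.

3. *Enumeration of weights.* Sparse grids on the simplex give approximation schemes for other nonconvex problems [9, 10]. For (1), their error scales with the gradients of the objectives and is unrelated to the optimal value. For example, if $f_i(x)=\|x-e_i\|^2$ and $x_c$ is the barycenter of the $e_i$, every weight vector with a zero entry has an infinite approximation ratio.

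4. *Moment relaxations.* These apply to polynomial data [11]. We know of no earlier bound, independent of the dimension, on the order needed to reach a given ratio in (1).

On the negative side, general versions of the problem are NP-hard [5, 12]. This leaves open whether (1) can be solved globally, to any fixed relative accuracy, in time polynomial in both the number of variables and the number of objectives.

We answer this question for quadratic objectives. In the unconstrained case, the ratio $1+\varepsilon$ is attained in time $q^{O(\kappa/\varepsilon)}N^{O(1)}$ (Theorem 3.1). Under the Gap Exponential Time Hypothesis, the exponent is optimal up to a constant factor, simultaneously in $\kappa\ge3$ and in small $\varepsilon$ (Theorem 4.1).

With sign constraints there is no such scheme unless P = NP. For the portfolio problem that motivates (1) in [3], which has only two objectives, every constant ratio is NP-hard when the covariance matrix may be ill conditioned (Theorem 5.1). For smooth, strongly convex, unconstrained objectives, the scheme yields an IR method whose guarantee involves all Pareto points, whatever weights generate them (Theorem 6.1).

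Our relaxation multiplies the constraints by products of weights, in the manner of Sherali and Adams [13]. The idea of rounding a hierarchy by conditioning until the variance stops decreasing comes from Barak, Raghavendra and Steurer [14]. What makes these ideas effective for (1) is Lemma 3.1, which bounds the restoration error by a conditional variance with a constant that depends only on $\kappa$.

Section 2 describes the method and shows that it is well defined. Section 3 proves the approximation guarantee, and Section 4 the matching lower bound. Inequality constraints are treated in Section 5, and the application to IR in Section 6. Section 7 contains final remarks.

**Notation**

- $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $t_+=\max\{t,0\}$, applied componentwise to vectors.
- $D$ is the distance from $x_c$ to $Z$. A weight vector $w\in\Delta$ *has ratio* $1+\varepsilon$ if $\|x(w)-x_c\|^2\le(1+\varepsilon)D^2$.
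- In statements about running time, algorithms are deterministic, data and parameters are rational, and $N$ is their total binary length.
- A *word* $s$ is a finite sequence of elements of $\{1,\dots,q\}$. Its length is $|s|$, the empty word is $\emptyset$, and $si$ is $s$ followed by $i$.

## 2 Basic Method

In Sections 2–4 the multiobjective problem has no constraints, $q\ge2$, and

$$f_i(x)=\tfrac12x^TH_ix-b_i^Tx,\qquad x\in\mathbb R^n.$$

**Assumption P1**

The matrices $H_i$ are symmetric, and $\mu I\preceq H_i\preceq LI$ for given numbers $0<\mu\le L$.

We write $H_w=\sum_iw_iH_i$ and $b_w=\sum_iw_ib_i$, so that $x(w)=H_w^{-1}b_w$. We also define

$$\kappa=\frac L\mu,\qquad\gamma=\frac{(\kappa-1)^2}{4\kappa}\le\frac\kappa4.$$

A translation of $x$ leaves the Hessians unchanged, so we assume that $x_c=0$.

The constraint of (1) is the bilinear system $\sum_iw_i(H_ix-b_i)=0$. Fix an integer $m\ge1$. For each word $s$ with $|s|\le m$ we introduce a scalar $p_s$, which stands for the product of the weights indexed by $s$, and a vector $X_s\in\mathbb R^n$, which stands for $p_sx$. Given $R>0$, let $T_m$ be the polytope defined by

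$$p_\emptyset=1,\qquad\|X_s\|_\infty\le Rp_s\qquad(|s|\le m),\tag{2}$$

$$p_s=\sum_ip_{si},\qquad X_s=\sum_iX_{si},\qquad\sum_i(H_iX_{si}-p_{si}b_i)=0\qquad(|s|<m).\tag{3}$$

If $w\in\Delta$ and $\|x(w)\|_\infty\le R$, then $T_m$ contains the point

$$p_s=w_{s_1}\cdots w_{s_{|s|}},\qquad X_s=p_s\,x(w).\tag{4}$$

Now take any $(p,X)\in T_m$. For each $l\le m$, the numbers $p_s$ with $|s|=l$ are nonnegative and sum to one. We call $s$ *active* if $p_s>0$, and in that case we put $z_s=X_s/p_s$. Otherwise $X_s=0$, and we put $z_s=0$.

For an active word with $|s|<m$, define $w^s\in\Delta$ by $w_i^s=p_{si}/p_s$. By (3),

$$z_s=\sum_iw_i^sz_{si},\qquad\sum_iw_i^s(H_iz_{si}-b_i)=0.\tag{5}$$

Thus the optimality condition for $f_{w^s}$ holds if each objective is allowed its own copy of the point $z_s$. Finally, define

$$A_l=\sum_{|s|=l}p_s\|z_s\|^2,\qquad l=0,\dots,m.$$

The algorithm minimizes a piecewise linear approximation of $A_m$ and then returns to the Pareto set.

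**Algorithm 2.1. Lifted optimization followed by restoration.**

The parameters are $m\ge1$ and $\eta\in(0,1/3]$.

**Step 1.** *Scale of the problem*

Compute $\beta=\min_{w\in\Delta}\|b_w\|_\infty$. If $\beta=0$, return a minimizer and stop. Otherwise set $R=n\beta/\mu$ and $\rho=\eta\beta/(nL)$. Let $\mathcal A$ consist of $0$ and the numbers $\pm\rho(1+\eta)^j$, $j=0,1,\dots$, that lie in $[-R,R]$.

**Step 2.** *Optimization phase*

Compute a solution $(p,X)$ of

$$\text{Minimize }\sum_{|s|=m}\ \sum_{j=1}^n\ \max_{\alpha\in\mathcal A}\big(2\alpha(X_s)_j-\alpha^2p_s\big)\quad\text{subject to}\quad(p,X)\in T_m.\tag{6}$$

**Step 3.** *Restoration phase*

Compute $x(w^s)$ for every active word with $|s|<m$. Return a vector $\hat w$ among these $w^s$ for which $\|x(w^s)\|$ is smallest.

Problem (6) is a linear program after each maximum is replaced by an auxiliary variable.

**Theorem 2.1.** *Under Assumption P1, Algorithm 2.1 is well defined. If it stops at Step 1, it solves (1) exactly. Otherwise, the optimal value of (6) is at most $D^2$, and the point computed at Step 2 satisfies $A_m\le(1+\eta)D^2$.*

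*Proof.* If $\beta=0$, the returned vector satisfies $x(w)=0$. Suppose that $\beta>0$. From $\mu\|x(w)\|\le\|b_w\|\le L\|x(w)\|$ we get

$$\beta/L\le D\le R.$$

Hence, for an optimal weight vector, the point (4) belongs to $T_m$. So $T_m$ is nonempty and compact, and (6) has a solution. The empty word is active, so Step 3 has at least one candidate.

Let $\varphi(t)=\max_{\alpha\in\mathcal A}(2\alpha t-\alpha^2)=t^2-\min_{\alpha\in\mathcal A}(t-\alpha)^2$. Every $t\in[-R,R]$ is within $\max\{\rho,\eta|t|\}$ of $\mathcal A$. Therefore

$$(1-\eta^2)t^2-\rho^2\le\varphi(t)\le t^2\qquad(|t|\le R).$$

The objective of (6) equals $\sum_{|s|=m}p_s\sum_j\varphi((z_s)_j)$. At the point (4) for an optimal weight vector, it is at most $D^2$. Consequently, at a solution of (6),

$$(1-\eta^2)A_m\le D^2+n\rho^2\le(1+\eta^2)D^2.$$

Since $(1+\eta^2)/(1-\eta^2)\le1+\eta$ for $\eta\le1/3$, the proof is complete. $\square$

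## 3 Global Approximation

The first lemma says that restoration moves a point very little when its copies in (5) nearly agree. The vectors $b_i$ do not appear in the bound.

**Lemma 3.1.** *Suppose that Assumption P1 holds. Let $w\in\Delta$ and $z_1,\dots,z_q\in\mathbb R^n$ satisfy $\sum_iw_i(H_iz_i-b_i)=0$, and put $z=\sum_iw_iz_i$. Then*

$$\|x(w)-z\|^2\le\gamma\sum_iw_i\|z_i-z\|^2.$$

*Proof.* We begin with a form of Kantorovich's inequality. Since $(H_i-\mu I)(LI-H_i)\succeq0$, every $v\in\mathbb R^n$ satisfies

$$\sum_iw_i\|H_iv\|^2\le(\mu+L)v^TH_wv-\mu L\|v\|^2\le(\mu+L)\|v\|\|H_wv\|-\mu L\|v\|^2.$$

Maximizing the last expression over the number $\|v\|$ bounds it by $\frac{(\mu+L)^2}{4\mu L}\|H_wv\|^2=(1+\gamma)\|H_wv\|^2$. Subtracting $\|H_wv\|^2$ gives

$$\sum_iw_i\|(H_i-H_w)v\|^2\le\gamma\|H_wv\|^2.\tag{7}$$

Let $e=x(w)-z$. By the hypothesis and the identity $\sum_iw_i(z_i-z)=0$,

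$$H_we=b_w-H_wz=\sum_iw_iH_i(z_i-z)=\sum_iw_i(H_i-H_w)(z_i-z).$$

Take the inner product with $v=H_w^{-1}e$. The Cauchy–Schwarz inequality and (7) yield

$$\|e\|^2\le\sqrt\gamma\,\|e\|\Big(\sum_iw_i\|z_i-z\|^2\Big)^{1/2},$$

which proves the lemma. $\square$

For an active word with $|s|<m$, define $V_s=\sum_iw_i^s\|z_{si}-z_s\|^2$, and put $V_s=0$ for inactive words. By (5) and Lemma 3.1, for active $s$ and for $l<m$,

$$\|x(w^s)-z_s\|^2\le\gamma V_s,\qquad A_{l+1}-A_l=\sum_{|s|=l}p_sV_s.\tag{8}$$

The variances at all levels add up to $A_m-A_0$, so they cannot all be large. The next lemma makes this quantitative.

**Lemma 3.2.** *Suppose that Assumption P1 holds and that $(p,X)\in T_m$. Let $B$ be the minimum of $\|x(w^s)\|^2$ over the active words with $|s|<m$. Then*

$$B\le\Big(1+\frac{4\gamma}{m+1}\Big)A_m.$$

*Proof.* For each such word and each $t>0$, (8) and the Cauchy–Schwarz inequality give

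$$B\le\big(\|z_s\|+\sqrt{\gamma V_s}\big)^2\le(1+\gamma t)\big(\|z_s\|^2+V_s/t\big).$$

Averaging over the words of length $l$ with weights $p_s$, we obtain

$$\frac B{1+\gamma t}\le A_l+\frac{A_{l+1}-A_l}t.$$

Take $t=t_l=2/(l+2)$ and multiply by $2(l+1)$. Then

$$\frac{2(l+1)B}{1+\gamma t_l}\le(l+1)(l+2)A_{l+1}-l(l+1)A_l.$$

The right-hand sides for $l=0,\dots,m-1$ add up to $m(m+1)A_m$. The numbers $\lambda_l=2(l+1)/(m(m+1))$ sum to one, and $\sum_l\lambda_lt_l\le4/(m+1)$. By Jensen's inequality,

$$A_m\ge B\sum_{l=0}^{m-1}\frac{\lambda_l}{1+\gamma t_l}\ge\frac B{1+\gamma\sum_l\lambda_lt_l}\ge\frac B{1+4\gamma/(m+1)}.\qquad\square$$

We can now state the main result.

**Theorem 3.1.** *Suppose that Assumption P1 holds, and let $\hat w$ be the output of Algorithm 2.1.*

1. *For all $m\ge1$ and $\eta\in(0,1/3]$,*
$$\|x(\hat w)-x_c\|^2\le(1+\eta)\Big(1+\frac{(\kappa-1)^2}{\kappa(m+1)}\Big)D^2.$$
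2. *If $\varepsilon\in(0,1]$, $m=\lceil2\kappa/\varepsilon\rceil$ and $\eta=\varepsilon/3$, then $\hat w$ has ratio $1+\varepsilon$.*
3. *With these parameters the running time is $q^{O(\kappa/\varepsilon)}N^{O(1)}$, where the implied constants are absolute.*

*Proof.* Item 1 follows from Theorem 2.1 and Lemma 3.2. Item 2 follows from $(1+\varepsilon/3)(1+\varepsilon/2)\le1+\varepsilon$.

For item 3, there are fewer than $2q^m$ words, and $|\mathcal A|=O(\eta^{-1}\log(n\kappa/\eta))$. The elements of $\mathcal A$ have binary length polynomial in $N$ and $1/\eta$. Steps 1 and 2 solve linear programs, and Step 3 solves linear systems. These tasks take time polynomial in their length [15], which is $q^m(N/\varepsilon)^{O(1)}$ for (6). Since $1/\varepsilon\le q^m$, the bound follows. $\square$

The same lifting handles an arbitrary convex criterion. The error is then proportional to the radius of the region of interest, however large $Z$ may be.

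**Theorem 3.2.** *Suppose that Assumption P1 holds. Let $F:\mathbb R^n\to\mathbb R$ be convex and $G$-Lipschitz, and let $R>0$ satisfy $R\ge D$. Replace $\|\cdot\|_\infty$ by $\|\cdot\|$ in (2), and let $(p,X)$ minimize the convex function $\sum_{|s|=m}p_sF(z_s)$ subject to (2)–(3). Then some active word with $|s|<m$ satisfies*

$$F(x(w^s))\le\min\{F(x):x\in Z,\ \|x-x_c\|\le R\}+GR\sqrt{\gamma/m}.$$

*Proof.* The objective is a sum of perspective functions, so it is convex. It is also continuous on the compact feasible set. By (4), its optimal value is at most the minimum in the statement.

Choose $l$ uniformly in $\{0,\dots,m-1\}$, and then choose a word $s$ of length $l$ with probability $p_s$. By (5) and convexity, $\mathbb E\,F(z_s)$ is at most the optimal value. By (8), $\mathbb E\,V_s=(A_m-A_0)/m\le R^2/m$. The result follows by taking expectations in $F(x(w^s))\le F(z_s)+G\sqrt{\gamma V_s}$. $\square$

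**Remark.** Linear equality constraints may be added to the multiobjective problem. Let $x_0$ be feasible, and let $P$ be the orthogonal projector onto their null space. In the variable $x-x_0$, the unconstrained quadratics with data $PH_iP+\mu(I-P)$ and $P(b_i-H_ix_0)$ have the same weighted minimizers. They satisfy Assumption P1.

## 4 Optimality of the Running Time

By a *formula* we mean a conjunction of $M$ clauses with at most three literals each. It is *$\delta$-unsatisfiable* if every assignment violates more than $\delta M$ clauses. The *$\delta$-gap problem* is to distinguish satisfiable formulas from $\delta$-unsatisfiable ones. We use two standard complexity assumptions.

**Assumption C1** (Exponential Time Hypothesis [16])

For some $c_0>0$, satisfiability cannot be decided in time $O(2^{c_0M})$.

**Assumption C2** (Gap Exponential Time Hypothesis [17, 18])

For some $c_0,\delta>0$, the $\delta$-gap problem cannot be solved in time $O(2^{c_0M})$.

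We also use Dinur's form of the PCP theorem [19]. For an absolute constant $\delta>0$, satisfiability with $M_0$ clauses reduces in polynomial time to the $\delta$-gap problem with $M_0(\log M_0)^{O(1)}$ clauses. In every case we may take $\delta\in(0,1]$ rational.

The reduction starts by grouping clauses, a familiar device in parameterized hardness [20]. Given $k\le M$, split the clauses into $k$ nonempty groups of at most $2M/k$ clauses. Let $I_g$ be the set of assignments to the variables of group $g$ that satisfy all its clauses. We may assume that each $I_g$ is nonempty, since otherwise the formula is unsatisfiable.

There will be one objective for each element of the disjoint union of the $I_g$. Thus $k\le q\le k2^{6M/k}$. For $w\in\Delta$ put $u=kw$, and consider the equations

$$\sum_{i\in I_g}u_i-1=0,\qquad\sum_{i\in I_g,\ i(\ell)=\text{true}}u_i-\sum_{i\in I_h,\ i(\ell)=\text{true}}u_i=0,$$

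for all groups $g,h$ and all variables $\ell$ that they share. Since $\sum_iw_i=1$, the left-hand sides can be written as $Ew$ for an integer matrix $E$. Put $\zeta=\delta/36$. Call a group *light* if $u_i<2/3$ for all $i\in I_g$.

**Lemma 4.1.** *If the formula is satisfiable, some $w\in\Delta$ with $Ew=0$ has exactly $k$ nonzero entries, all equal to $1/k$. If the formula is $\delta$-unsatisfiable, $w\in\Delta$ and $\|Ew\|_\infty\le\zeta$, then more than $\delta k/2$ groups are light, and*

$$\|w\|^2\le\frac{1-\delta/12}k.$$

*Proof.* For the first statement, give weight $1/k$ to the restriction of a satisfying assignment to each group.

For the second, select in each group that is not light an assignment with $u_i\ge2/3$. Two selected assignments agree on every shared variable. Otherwise, the two sums in the corresponding equation would be at least $2/3$ and at most $1/3+\zeta$, and they would differ by more than $\zeta$.

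The selected assignments therefore extend to a global assignment, whose violated clauses all lie in light groups. So there are more than $\delta k/2$ light groups. Bounding $\sum_{i\in I_g}u_i^2$ by the product of the maximum and the sum, we get

$$\|u\|^2\le(1+\zeta)^2k(1-\delta/6)\le k(1-\delta/12).\qquad\square$$

It remains to construct well-conditioned quadratics for which a large $\|w\|$ produces a small $\|x(w)\|$.

**Lemma 4.2.** *Fix $\delta$. Let $r\ge2$ be a power of two, and suppose that $200r/\delta\le k\le M$. In time $(M2^{M/k})^{O(1)}$ one can construct an instance of (1) with diagonal Hessians, $\mu=1/2$ and $L=(r+1)/2$, with the following property. If $\varepsilon\le\delta r/(200k)$, the value of any weight vector with ratio $1+\varepsilon$ decides the $\delta$-gap problem for the given formula.*

*Proof.* We first construct a four-wise independent family in the usual way. Take a field $\mathbb F$ of characteristic two with $q\le|\mathbb F|<2q$. Choose distinct elements $a_1,\dots,a_q$ and a subset $U$ of size $|\mathbb F|/r$. This is possible because $r\le k\le q$.

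Let $\omega$ be uniformly distributed on the $n_1=|\mathbb F|^4$ polynomials of degree at most three. Define $\xi_i(\omega)=(r-1)/2$ if $\omega(a_i)\in U$, and $\xi_i(\omega)=-1/2$ otherwise. Any four of the $\xi_i$ are independent, and

$$\mathbb E\,\xi_i=0,\qquad\mathbb E\,\xi_i^2=\nu:=\frac{r-1}4,\qquad\mathbb E\,\xi_i^4\le\frac{r^3}{16}.$$

The variable $x$ has one coordinate $x_\omega$ for each polynomial, and a block $x'$ with one coordinate for each row of $E$. Let $E_i$ be the $i$th column of $E$, and put $\Lambda=n_1/\zeta$. Define $x_c=0$ and

$$f_i(x)=\sum_\omega\Big[\tfrac12(1+\xi_i(\omega))x_\omega^2-(1+2\xi_i(\omega))x_\omega\Big]+\tfrac12\|x'\|^2-\Lambda E_i^Tx'.$$

The Hessians and the construction time are as stated.

With $t=\sum_iw_i\xi_i\ge-1/2$, the minimizer of $f_w$ is given by $x_\omega=(1+2t(\omega))/(1+t(\omega))$ and $x'=\Lambda Ew$. The identity

$$\Big(\frac{1+2t}{1+t}\Big)^2=1+2t-t^2+\frac{t^4}{(1+t)^2}$$

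then gives

$$\frac{\|x(w)\|^2}{n_1}=1-\nu\|w\|^2+\mathbb E\,\frac{t^4}{(1+t)^2}+\frac{\Lambda^2}{n_1}\|Ew\|^2.\tag{9}$$

Suppose that the formula is satisfiable, and take $w$ from Lemma 4.1. By four-wise independence and $r\le k$,

$$\mathbb E\,t^4\le\frac{r^3}{16k^3}+\frac{3\nu^2}{k^2}\le\frac{r^2}{4k^2}.$$

Since $1+t\ge1/2$, (9) implies

$$\frac{D^2}{n_1}\le v_0:=1-\frac\nu k+\frac{r^2}{k^2}<1.$$

Suppose now that the formula is $\delta$-unsatisfiable. We claim that every $w\in\Delta$ satisfies

$$\frac{\|x(w)\|^2}{n_1}\ge v_1:=1-\frac\nu k+\frac{\delta\nu}{12k}.$$

If $\|Ew\|_\infty\le\zeta$, this follows from (9) and Lemma 4.1. Otherwise, the block $x'$ alone gives $\|x(w)\|^2/n_1\ge1$.

Finally, $\nu\ge r/8$ and $r/k\le\delta/200$. Hence

$$v_1-v_0\ge\frac{\delta r}k\Big(\frac1{96}-\frac1{200}\Big)>\varepsilon,$$

so $(1+\varepsilon)v_0<v_1$. Comparing $\|x(w)\|^2/n_1$ with $v_1$ distinguishes the two cases. $\square$

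**Theorem 4.1.** *Consider the task of computing a weight vector with ratio $1+\varepsilon$ under Assumption P1. The following statements hold even for diagonal Hessians.*

1. *Under Assumption C2, there are constants $c,\varepsilon_0>0$ such that, for every fixed $\kappa\ge3$ and every fixed $\varepsilon\in(0,\varepsilon_0]$, the task cannot be done in time $O(N^{c\kappa/\varepsilon})$.*
2. *Under Assumption C1, no algorithm does it in time $N^{O((\kappa/\varepsilon)^\vartheta)}$ with $\vartheta\in(0,1)$. This remains true if $\kappa\ge3$ is fixed and $\varepsilon$ varies, or if a sufficiently small $\varepsilon$ is fixed and $\kappa$ varies.*
3. *Unless P = NP, no algorithm does it in time polynomial in $N$ and $1/\varepsilon$, even for $\kappa=3$.*

*Proof.* Let $\kappa\ge3$ and $\varepsilon\le\delta^2/80000$. Let $r$ be the largest power of two with $r+1\le\kappa$, so that $r\ge\kappa/3$. Put $k=\lfloor\delta r/(200\varepsilon)\rfloor$. Then

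$$k\ge\frac{\delta r}{400\varepsilon}\ge\max\Big\{\frac{200r}\delta,\ \frac{\delta\kappa}{1200\varepsilon}\Big\},$$

and Lemma 4.2 applies whenever $M\ge k$.

For item 1, take $\delta$ and $c_0$ from Assumption C2. An algorithm with the stated running time would solve the $\delta$-gap problem in time

$$O\Big((M2^{M/k})^{C(1+c\kappa/\varepsilon)}\Big),$$

where $C$ does not depend on $\kappa$ or $\varepsilon$. Up to a polynomial in $M$, this is at most $2^{C(1/k+1200c/\delta)M}$. For small $c$ and $\varepsilon_0$, the coefficient of $M$ is less than $c_0$. This contradicts Assumption C2.

For item 2, take $\delta$ from the PCP theorem. Choose the varying parameter so that $\kappa/\varepsilon=\Theta(\sqrt M)$. Then $k=\Theta(\sqrt M)$ and $N=2^{O(\sqrt M)}$. The gap problem would be solved in time $2^{O(M^{(1+\vartheta)/2})}$. Since $M=M_0(\log M_0)^{O(1)}$, this is $2^{o(M_0)}$, which contradicts Assumption C1.

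For item 3, use the PCP theorem and apply Lemma 4.2 directly with $r=2$, $k=M$ and $\varepsilon=\delta/(100M)$. $\square$

## 5 Inequality Constraints and the Nearest Efficient Portfolio

The multiobjective problems in [3] may have inequality constraints. We first show that Theorem 3.1 does not extend to them, even for $\kappa=1$. This observation is close to the known hardness of fitting a rectified linear unit [21].

**Proposition 5.1.** *There is an $\varepsilon>0$ for which attaining the ratio $1+\varepsilon$ in (1) is NP-hard when all $H_i=I$ and the weighted sums are minimized subject to $x\ge0$.*

*Proof.* Here $x(w)=(b_w)_+$, and $b_w$ can be any affine function of $w\in\Delta$. Take $\delta$ from the PCP theorem, and use Lemma 4.1 with $k=M$. Then $|I_g|\le7$ and $q\le7M$.

Let $b_w$ have the components $\pm(2u_i-1)$, with target value $1$, and the components $\pm(2q/\zeta)(Ew)_j$, with target value $0$. Then

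$$\|x(w)-x_c\|^2=q+\sum_i\big(1-|2u_i-1|\big)^2+(2q/\zeta)^2\|Ew\|^2.$$

For a satisfiable formula the minimum is $q$. For a $\delta$-unsatisfiable formula, either the last term exceeds $4q^2$, or more than $\delta M/2$ groups contain an index with $1/8\le u_i<2/3$. In both cases the value exceeds $q+\delta M/32\ge(1+\delta/224)q$. $\square$

We now turn to the portfolio problem of [3]. It has the two objectives $-v^Tx$ and $x^T\Gamma x$, and the constraints $x\ge0$, $\sum_jx_j=1$. For two unconstrained positive definite quadratics, (1) is only the minimization of a rational function of one variable. The next theorem shows how much the sign constraints add.

Exponentially long paths of parametric quadratic programs were constructed in [22]. Hardness with a single parameter is known for related linear problems [23, 24]. The simulation of a circuit by squares with rapidly decreasing weights is an idea used in [25].

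**Theorem 5.1.** *Given a formula and an integer $K\ge1$, one can construct a positive definite matrix $\Gamma$, a vector $v$ and a portfolio $x_c$, in time polynomial in the length of the formula and in $\log K$, such that:*

1. *if the formula is satisfiable, then $D<1/(4K)$;*
2. *otherwise, $D\ge1/4$.*

*Consequently, the distance to the nearest efficient portfolio is NP-hard to approximate within any constant factor. No bound is imposed on the condition number of $\Gamma$.*

*Proof.* *The circuit.* Given $t\ge0$, put $t_1=t$. For each Boolean variable $j$, define

$$\beta_j=(3t_j-1)_+-(3t_j-2)_+\in[0,1],\qquad t_{j+1}=3t_j-2\beta_j.$$

If $t=\sum_j2d_j3^{-j}$ with $d_j\in\{0,1\}$, then $\beta_j=d_j$ for all $j$.

Give the literals the values $\beta_j$ and $1-\beta_j$, and give each clause the largest value of its literals. Let $\psi(t)$ be one minus the smallest value of a clause. If the formula is satisfiable, then $\psi(t)=0$ for some $t\in[0,1]$. If it is not, rounding the $\beta_j$ leaves some clause false, so $\psi(t)\ge1/2$ for all $t\ge0$.

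Maxima and minima can be expressed through positive parts. Hence, for any integer $S\ge1$, the computation can be written as

$$y_0(t)=t,\qquad y_j(t)=\ell_j\big(y_0(t),\dots,y_{j-1}(t)\big)_+\quad(j=1,\dots,J),\qquad y_J(t)=S\psi(t).$$

Here $J$ is polynomially bounded, the $\ell_j$ are affine with integer coefficients of polynomial length, and only $\ell_J$ depends on $S$. We choose the constants in the following order.

- $Y$ is an integer of polynomial length that bounds $y_j(t)$ for $j<J$ and $t\in[0,1]$. It is obtained by multiplying the coefficient bounds of the gates.
- $S=8K(J+1)(Y+2)$.
- $B\ge1$ bounds the sum of the absolute values of the coefficients of each $\ell_j$, including the constant term.
- $\theta=1/\big(2JB^2S(B+1)^J\big)$.

*The portfolio problem.* The assets are $0,\dots,J+1$, and $x_c$ holds only the last one. Put $y_j=Sx_j$ for $j\le J$. Portfolios then correspond to the points of

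$$P=\Big\{y\in\mathbb R^{J+1}:y\ge0,\ \sum_jy_j\le S\Big\}.$$

Let $r_j=y_j-\ell_j(y)$. We regard $r_j$ as a linear form in $x$ by multiplying its constant term by $\sum_ix_i$. Define

$$v^Tx=x_0,\qquad x^T\Gamma x=\Big(\sum_ix_i\Big)^2+y_0^2+\sum_{j=1}^J\theta^jr_j^2.$$

If this quadratic form vanishes, then $\sum_ix_i=0$, and successively $y_0=\dots=y_J=0$. So $\Gamma$ is positive definite.

With zero weight on the variance, the unique solution holds only asset $0$, and it is at distance $\sqrt2$ from $x_c$. The other weighted sums are equivalent to minimizing over $P$ the functions

$$Q_t(y)=(y_0-t)^2+\sum_{j=1}^J\theta^jr_j^2,\qquad t\ge0.$$

All minimizers are unique and the problem is convex, so $Z$ is exactly the set of efficient portfolios.

*Minimizers evaluate the circuit.* Put $\ell_0\equiv t$, and let $\ell_{lj}$ be the coefficient of $y_j$ in $\ell_l$. Then

$$\frac{\partial Q_t}{\partial y_j}=2\theta^j\big(y_j-\ell_j(y)-e_j\big),\qquad e_j=\sum_{l>j}\theta^{l-j}\ell_{lj}r_l.$$

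On $P$ we have $|r_l|\le2BS$, and therefore $|e_j|\le(B+1)^{-J}$. Let $\Pi$ be the projection onto a closed interval. Suppose that $y\in P$ and that, for all $j$,

$$y_j=\Pi\big(\ell_j(y)+e_j\big),\qquad y_j(t)=\Pi\big(\ell_j(y(t))\big).\tag{10}$$

Since $\Pi$ is nonexpansive, induction on $j$ gives

$$|y_j-y_j(t)|\le(B+1)^{j-J}\le1.\tag{11}$$

*Satisfiable formulas.* Choose $t\in[0,1]$ with $\psi(t)=0$, so that $y_j(t)\le Y$ for all $j$. Minimize $Q_t$ over the box $[0,Y+2]^{J+1}\subset P$. The optimality conditions give (10) for the interval $[0,Y+2]$.

By (11), $y_j\le Y+1$ for all $j$. The upper bounds are thus inactive, and by convexity $y$ minimizes $Q_t$ over $P$. The corresponding portfolio is efficient and satisfies

$$\|x-x_c\|\le2\sum_{j\le J}x_j\le\frac{2(J+1)(Y+1)}S<\frac1{4K}.$$

*Unsatisfiable formulas.* Let $y$ minimize $Q_t$ over $P$ for some $t\ge0$. If $\sum_jy_j=S$, then $x_{J+1}=0$ and $\|x-x_c\|\ge1$. Otherwise, (10) holds for the interval $[0,\infty)$. By (11), $y_J\ge S/2-1$, and so $\|x-x_c\|\ge x_J\ge1/4$. $\square$

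## 6 Application to Inexact Restoration with Nonquadratic Objectives

We return to unconstrained objectives and consider the minimization of a smooth, possibly nonconvex, function $F$ over $Z$. A method that works locally in $(x,w)$ can stop at a point from which $F$ decreases along $Z$ at first order.

For example, take $H_1=\operatorname{diag}(1,2)$, $H_2=\operatorname{diag}(2,1)$, $H_3=I$, $b_1=b_2=0$, $b_3=(1,1)^T$ and $F(x)=x_1-x_2$. Then

$$x(w)=\Big(\frac{w_3}{1+w_2},\frac{w_3}{1+w_1}\Big),\qquad F(x(w))=\frac{w_3(w_1-w_2)}{(1+w_1)(1+w_2)}.$$

The vector $w=(1,0,0)$ is a local minimizer in the weights, and $x(w)=0$. However, the weights $(0,1-t,t)$ generate a curve in $Z$ that leaves the origin in the descent direction $(1/2,1)$.

This is the distinction made in [8] between weak preference stationarity and preference stationarity. The algorithm given there attains the weak notion. We obtain the stronger one by replacing the tangent set of IR methods [3, 26] with the Pareto set of the quadratic models of the objectives.

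**Assumption P2**

Each $f_i$ is twice differentiable, $\mu I\preceq\nabla^2f_i(x)\preceq LI$ for all $x$ with $\mu>0$, and $\nabla^2f_i$ is Lipschitz with constant $L_2$.

Put $a=L_2/(2\mu)$. The second-order Taylor models of the $f_i$ at a point $y$ satisfy Assumption P1. Let $x_y(w)$ be the minimizer of their weighted sum.

**Lemma 6.1.** *Under Assumption P2, for all $y\in\mathbb R^n$ and $w\in\Delta$,*

$$\|x_y(w)-x(w)\|\le a\min\big\{\|x_y(w)-y\|^2,\ \|x(w)-y\|^2\big\}$$

*and*

$$\|x_y(w)-y\|\le\|\nabla f_w(y)\|/\mu\le\kappa\|x(w)-y\|.$$

*Proof.* For a $\mu$-strongly convex function, the distance from a point to the minimizer is at most the gradient norm divided by $\mu$. At any point $x$, the gradients of $f_w$ and of its model differ by at most $L_2\|x-y\|^2/2$. Applying these facts at $x_y(w)$ and at $x(w)$ proves the first inequality. Applying the first fact to the model at $y$, and using the Lipschitz continuity of $\nabla f_w$, proves the second. $\square$

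A first consequence is that (1) can be solved almost exactly when $x_c$ is close to $Z$. No regularity of $Z$ is needed.

**Corollary 6.1.** *Suppose that Assumption P2 holds, $\varepsilon\in(0,1]$ and $aD\le\varepsilon$. Let $\hat w$ be computed by Algorithm 2.1, with ratio $1+\varepsilon$, for the Taylor models at $x_c$. Then $\|x(\hat w)-x_c\|\le(1+\varepsilon)^5D$.*

*Proof.* By Lemma 6.1, the Pareto set of the models is within $D+aD^2\le(1+\varepsilon)D$ of $x_c$. Thus $D'=\|x_{x_c}(\hat w)-x_c\|$ satisfies $D'\le(1+\varepsilon)^{3/2}D$ and $aD'\le3\varepsilon$. By Lemma 6.1 again, $\|x(\hat w)-x_c\|\le(1+3\varepsilon)D'\le(1+\varepsilon)^5D$. $\square$

**Assumption P3**

The function $F$ is differentiable, $\|\nabla F(x)\|\le G$ for all $x$ with $G>0$, and $\nabla F$ is Lipschitz with constant $L_F$.

Since $Z$ is compact, any function with a locally Lipschitz gradient can be modified away from $Z$ so that this assumption holds.

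**Algorithm 6.1. Inexact Restoration with quadratic Pareto models.**

**Step 0.** *Initialization*

Choose $w^0\in\Delta$, a positive $\sigma\ge L_F/2+aG$, and a tolerance $\tau\in(0,G^2/(2\sigma)]$. Set $k\leftarrow0$.

**Step 1.** *Restoration phase*

By any method, compute $y^k$ such that $\|\nabla f_{w^k}(y^k)\|\le\mu\tau/G$.

**Step 2.** *Optimization phase*

Apply Algorithm 2.1 to the Taylor models at $y^k$, with target $c^k=y^k-\nabla F(y^k)/(2\sigma)$ and ratio $1+\sigma\tau/G^2$. Call the output $w^{k+1}$, and put $z^k=x_{y^k}(w^{k+1})$.

**Step 3.** *Stopping test*

Define $Q_k(z)=\nabla F(y^k)^T(z-y^k)+\sigma\|z-y^k\|^2$. If $Q_k(z^k)\ge-2\tau$, return $y^k$. Otherwise set $k\leftarrow k+1$ and go to Step 1.

**Theorem 6.1.** *Suppose that Assumptions P2 and P3 hold.*

1. *Algorithm 6.1 stops with $k\le1+(F(y^0)-\min_ZF)/\tau$.*
2. *The linear programs in Step 2 have $q^{O(\kappa G^2/(\sigma\tau))}n^{O(1)}$ variables and constraints.*
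3. *The output $y$ is within $\tau/G$ of $Z$, and*
$$F(x)\ge F(y)-(1+\kappa^2)\sigma\|x-y\|^2-3\tau\qquad\text{for all }x\in Z.\tag{12}$$
4. *If $\sigma$ is fixed and $\tau\to0$, every cluster point $x^*$ of the outputs belongs to $Z$ and satisfies $\nabla F(x^*)^Td\ge0$ for all $d$ in the Bouligand tangent cone to $Z$ at $x^*$.*

*Proof.* By Step 1, both $x(w^k)$ and $x_{y^k}(w^k)$ are within $\tau/G$ of $y^k$. In particular, $F(y^k)\ge\min_ZF-\tau$. By Lemma 6.1 and the choice of $\sigma$,

$$F(x(w^{k+1}))\le F(z^k)+aG\|z^k-y^k\|^2\le F(y^k)+Q_k(z^k).$$

If the algorithm does not stop at iteration $k$, it follows that $F(y^{k+1})\le F(y^k)-\tau$. This proves item 1. Item 2 follows from the count in the proof of Theorem 3.1.

Since $\tau/G\le G/(2\sigma)$, we have $\|x_{y^k}(w^k)-c^k\|\le G/\sigma$. Moreover, $Q_k(z)$ and $\sigma\|z-c^k\|^2$ differ by a constant. The ratio required at Step 2 therefore gives

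$$Q_k(z^k)\le\min_{w\in\Delta}Q_k(x_{y^k}(w))+\tau.$$

Let $y=y^k$ be the output, and let $x=x(w)\in Z$. By the stopping test and Lemma 6.1,

$$-3\tau\le Q_k(x_y(w))\le\nabla F(y)^T(x-y)+(aG+\sigma\kappa^2)\|x-y\|^2.$$

Since $\nabla F(y)^T(x-y)\le F(x)-F(y)+L_F\|x-y\|^2/2$, this proves (12).

Finally, $Z$ is closed, so $x^*\in Z$. Passing to the limit in (12) gives $F(x)\ge F(x^*)-(1+\kappa^2)\sigma\|x-x^*\|^2$ for all $x\in Z$. Dividing by $\|x-x^*\|$ along a sequence that defines a tangent direction proves item 4. $\square$

## 7 Conclusions

The following table summarizes the results on problem (1). Negative statements assume P ≠ NP, except where a stronger assumption is named.

| Objectives | Constraints | Result |
|---|---|---|
| Quadratic, condition number $\kappa$ | None, or linear equalities | Ratio $1+\varepsilon$ in time $q^{O(\kappa/\varepsilon)}N^{O(1)}$ |
| Diagonal quadratic, $\kappa\ge3$ | None | Time $N^{\Omega(\kappa/\varepsilon)}$ is necessary for small $\varepsilon$, under Assumption C2 |
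| Quadratic, identity Hessians | $x\ge0$ | No polynomial-time approximation scheme |
| Mean and variance, any conditioning | Simplex | No constant ratio in polynomial time |
| Smooth, under Assumption P2 | None | Distance within $(1+\varepsilon)^5$ when $aD\le\varepsilon$ |

For well-conditioned unconstrained quadratics, the nonconvexity of the Pareto set thus does not prevent global solution to any fixed relative accuracy in polynomial time. Under Assumption C2, the quotient $\kappa/\varepsilon$ determines the degree of the polynomial.

These are complexity results, and no numerical experiments are reported. The linear program (6) is large unless $m$ is small, although at every level its value is a certified lower bound for (1). Two questions remain open. One is whether the trade-off in item 1 of Theorem 3.1 is also optimal for large approximation ratios. The other is whether the stationarity in Theorem 6.1 can be reached without solving the model problems globally.
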